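# Echo states and the BEKK model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Volterra reservoir kernel was introduced together with a benchmark task: learning the conditional covariances of a diagonal BEKK model from its Gaussian innovations. We ask whether the filter to be learned exists. The answer can be negative even for the scalar model, whose dynamics has two parameters $\alpha$ and $\beta$. In large dimension $d$ and for small $\alpha$, a transition takes place when $1-\alpha-\beta$ is of order $d\alpha^2$. Above this scale, the covariance is a function of the past innovations. Below it, the model still has a unique and geometrically mixing stationary law, but its Lyapunov exponent is positive, and every function of the innovations misses the covariance by an amount that does not depend on $d$. If the Cholesky factor replaces the symmetric square root, the returns keep the same law and the filter always exists.

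**Index Terms.** Reservoir computing, echo state property, Volterra reservoir kernel, BEKK model, Lyapunov exponent, random matrices.

## I. Introduction

Universality theorems in reservoir computing assume that the target is a ***filter***, that is, that the past inputs determine the present output. When the data come from a state-space system, this assumption is the ***echo state property (ESP)*** [1].

Gonon, Grigoryeva, and Ortega [2] constructed the ***Volterra reservoir kernel*** and proved that it is universal for fading memory filters. They tested it on the diagonal BEKK model [3], with the innovations as inputs and the conditional covariances as outputs. For the well-posedness of the model they refer to the stationarity theorem of Boussama, Fuchs, and Stelzer [4].

That theorem provides a unique stationary *law*. It does not say that two solutions driven by the same innovations coincide. This leaves a question: *is the benchmark an input/output system at all?*

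### A. The results

We concentrate on the scalar model. It is the simplest diagonal specification and a standard choice for large portfolios [5]. With $\alpha$ and $\beta$ its reaction and persistence parameters, the relevant quantity turns out to be
$$\kappa=\frac{1-\alpha-\beta}{d\alpha^2}.$$
Section II establishes the following.

**(i)** With the symmetric square root, the ESP holds whenever $\kappa>(1+1/d)/\beta$.

**(ii)** There is an absolute constant $\kappa_0>0$ such that, for each $\kappa\in(0,\kappa_0)$, the ESP fails for the model with isotropic intercept once $d$ is large and $\alpha$ is small. The error of every predictor based on the innovations is then bounded below uniformly in $d$ and $\alpha$. This is the main result.

**(iii)** With the Cholesky factor, every diagonal model that satisfies the stationarity condition has the ESP.

**(iv)** The Volterra kernel approximates the covariances arbitrarily well exactly when the ESP holds.

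For $d=1$ the recursion is affine in the state and the ESP is classical [6]. Gaussian BEKK-ARCH models have causal representations as stochastic recurrence equations [7], [8], but these are driven by a different and larger family of Gaussian variables. For the general model, [4, Remark 2.5(iv)] points out the difficulty of finding contraction conditions, and [4, Remark 2.3] notes that the choice of square root does not affect the stationarity theory. By (ii) and (iii), that choice can decide the ESP. We know of no earlier result on the loss of the ESP in scalar or diagonal models.

Solutions that are not functions of their driving noise are familiar from Tsirelson's equation [9]. In reservoir computing they are studied in general terms by Ortega and Rossmannek [10]. The principle that a positive Lyapunov exponent prevents synchronization is classical [11], [12], as is Khasminskii's method of estimating the exponent through the drift of a logarithmic norm. We also use the diffusion limits of GARCH models [13], the appearance of inverse Wishart laws in matrix perpetuities [14], [15], and the Bures metric [16]. The new ingredients are an operator on pairs of eigenvalues that governs the linearized dynamics in high dimension, and the construction of a weight that this operator expands.

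### B. Notation and setup

**The model.** We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean and Frobenius norms. Let $z_t$ be independent standard Gaussian vectors in $\mathbb R^d$, and let $\Sigma=CC^\top$ be positive definite. The BEKK model is
$$r_t=G_tz_t,\qquad H_{t+1}=\Sigma+Ar_tr_t^\top A^\top+BH_tB^\top .\tag{1}$$
Unless stated otherwise, $G_t=H_t^{1/2}$ is the symmetric positive definite root. The model is ***diagonal*** if $A$ and $B$ are diagonal. It is ***scalar*** if $A=\sqrt\alpha\,I$ and $B=\sqrt\beta\,I$ with $\alpha,\beta>0$, and then we set $\gamma=1-\alpha-\beta$.

In any solution, $(z_s)_{s\ge t}$ is required to be independent of $(H_s,z_{s-1})_{s\le t}$. If $A\otimes A+B\otimes B$ has spectral radius less than one, there is a stationary solution. It is unique in law and geometrically $\beta$-mixing, and $H_t$ is integrable [4, Theorem 2.4]. For diagonal models the condition reads $A_{ii}^2+B_{ii}^2<1$ for all $i$.

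**Echo states.** Since the inputs are random, we use the almost sure form of the ESP. The model has the ESP if, in the stationary solution, $H_0$ is almost surely a measurable function of $(z_t)_{t<0}$. Equivalently, the ***irreducible error***
$$\mathcal E=\inf_\Psi\ \mathbb E\,\|H_0-\Psi(z_{-1},z_{-2},\dots)\|$$
vanishes. The infimum is over all measurable maps $\Psi$.

## II. The echo states of the BEKK model

### A. The transition in the scalar model

**Theorem II.1 (Existence of echo states).** *Consider a scalar model with arbitrary $\Sigma$ and*
$$\varrho:=\alpha+\beta+(d+1)\alpha^2/\beta<1.$$
*Two trajectories with deterministic initial values and the same innovations satisfy*
$$\mathbb E|H_t^{1/2}-\widetilde H_t^{1/2}|^2\le2\varrho^t\,|H_0^{1/2}-\widetilde H_0^{1/2}|^2 .$$
*In particular, the ESP holds.*

See Appendix A for the proof. The term $d\alpha^2$ has the correct order, as the next result shows.

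**Theorem II.2 (Loss of echo states).** *There is $\kappa_0\in(0,1)$ such that, for every $\kappa\in(0,\kappa_0)$, there are $c>0$ and $d_0$ with the following property. Let $d\ge d_0$, let $0<\alpha<\alpha_0(\kappa,d)$, and consider the scalar model with*
$$\beta=1-\alpha-\kappa d\alpha^2,\qquad \Sigma=\gamma I .$$
*Its stationary solution satisfies $\mathbb EH_0=I$ and $\mathbb E\|H_0\|\le1/c$. Moreover:*

**(i)** *$\mathcal E\ge c$, so the ESP fails.*

**(ii)** *The top Lyapunov exponent satisfies*
$$\lim_{t\to\infty}t^{-1}\,\mathbb E\log\|\partial H_t/\partial H_0\|\ge c\,d\alpha^2 .$$

Appendix B contains the proof. Any other multiple of the identity as intercept only rescales $H_t$.

*Remark II.3.* We do not obtain numerical values for $\kappa_0$ and $d_0$, and we make no claim that the ESP fails for the fitted models of [2], where $d\le15$. For example, Theorem II.1 guarantees it for $d=15$, $\alpha=0.02$, $\beta=0.97$.

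### B. An expanding weight

Let $H$ have eigenvalues $x_i$ and empirical spectral measure $\mu_H$. We measure a symmetric perturbation $\Delta$, written in an eigenbasis of $H$, by
$$N(H,\Delta)=\sum_{i,j}F(x_i,x_j)\Delta_{ij}^2,\tag{2}$$
where $F$ is a positive symmetric weight. Appendix B shows that, up to terms that can be controlled, the drift of $N$ is obtained by replacing $F$ with $\mathcal T_{\mu_H}F$. Here
$$\mathcal T_\mu F(x,y)=\kappa\big((1-x)\partial_x+(1-y)\partial_y-2\big)F+\int\big(\mathcal JF(x,y,v)+\mathcal JF(y,x,v)\big)\,v\,\mu(dv),$$
$$\mathcal JF(x,y,v)=y\,F^x[y,y,v]+\frac{2\sqrt y}{\sqrt x+\sqrt y}\,F^x[y,v]+\frac{F(x,v)}{(\sqrt x+\sqrt y)^2},\tag{3}$$
where $F^x=F(x,\cdot)$ and square brackets denote divided differences.

In the regime of Theorem II.2, the measure $\mu_H$ is close to
$$\mu_\kappa(dv)=\frac{\sqrt{\big(2\kappa v-\kappa^2(v-1)^2\big)_+}}{\pi v^2}\,dv .\tag{4}$$
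Its support is a compact interval $I_\kappa\subset(0,\infty)$.

**Proposition II.4 (Expanding weight).** *There is $\kappa_0\in(0,1)$ such that, for every $\kappa\in(0,\kappa_0)$, some symmetric polynomial $F$ satisfies $\inf_{\mathbb R^2}F>0$ and $\mathcal T_{\mu_\kappa}F>0$ on $I_\kappa\times I_\kappa$.*

The weight is constructed in Appendix C.

### C. Consequences for the learning task

Given the past, $r_t$ has law $N(0,H_t)$ for any factorization $H_t=G_tG_t^\top$. The law of the process $(r_t,H_t)$ therefore does not depend on the factorization. The ESP does.

**Proposition II.5 (Cholesky innovations).** *Let the model be diagonal with $A_{ii}^2+B_{ii}^2<1$ for all $i$. If $G_t$ in (1) is the lower triangular Cholesky factor of $H_t$, then the ESP holds.*

Let $K_M$ be the set of sequences $(u_t)_{t\le0}$ with $|u_t|\le M$, equipped with the product topology. For $\lambda,\tau>0$ with $\lambda^2+\tau^2M^2<1$, the Volterra kernel is
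$$K^{\rm Volt}(u,u')=1+\sum_{k\ge1}\lambda^{2k}\prod_{j=0}^{k-1}\big(1-\tau^2\langle u_{-j},u'_{-j}\rangle\big)^{-1}.$$
Its sections span a dense subspace of $C^0(K_M)$ [2]. To bound the inputs without losing information, set $u_t=Mz_{t-1}/(1+|z_{t-1}|)$.

**Corollary II.6 (Error of the Volterra kernel).** *The infimum of $\mathbb E\|H_0-\Psi(u)\|$, over maps $\Psi$ whose entries are finite linear combinations of sections of $K^{\rm Volt}$, equals $\mathcal E$. It is zero in the settings of Theorem II.1 and Proposition II.5. It is at least $c$ in the setting of Theorem II.2, for all values of the kernel parameters.*

Both statements are proved in Appendix D.

## III. Conclusions

Stationarity and geometric mixing do not make a diagonal BEKK model an input/output system. For the scalar model with isotropic intercept, large dimension and small $\alpha$, we have located the loss of the ESP at $1-\alpha-\beta\asymp d\alpha^2$, with bounds in both directions that match up to an absolute constant. Whether there is a single critical value of $\kappa$ remains open.

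For benchmarking, the remedy is to simulate with the Cholesky factor. The law of the returns and covariances is unchanged, and the target is then guaranteed to be a filter.

## Appendix

Throughout, $G=H^{1/2}$ and $\xi=zz^\top-I$. We have $\mathbb E\xi=0$ and, by Wick's formula,
$$\mathbb E\operatorname{tr}(\xi M_1\xi M_2)=\operatorname{tr}M_1\operatorname{tr}M_2+\operatorname{tr}(M_1^\top M_2).\tag{5}$$
One step of the scalar model sends a matrix $H$ and a tangent vector $\Delta$ to
$$H_+=\Sigma+(1-\gamma)H+\alpha G\xi G,\qquad \Delta_+=(1-\gamma)\Delta+\alpha(\dot G\xi G+G\xi\dot G),\tag{6}$$
where $G\dot G+\dot GG=\Delta$. In an eigenbasis, $\dot G_{ij}=\Delta_{ij}/(\sqrt{x_i}+\sqrt{x_j})$.

### A. Proof of Theorem II.1

Let $T$ solve $TH+HT=\Delta$. The Bures metric is
$$\mathsf B(H,\Delta)=|GT|^2=\max_{U=U^\top}\big(\operatorname{tr}(U\Delta)-\operatorname{tr}(UHU)\big)=\frac12\sum_{i,j}\frac{\Delta_{ij}^2}{x_i+x_j}.$$
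It is decreasing in $H$, and $\mathsf B\le|\dot G|^2\le2\mathsf B$.

Define the antisymmetric matrix
$$\Omega_{ij}=T_{ij}\,\frac{\sqrt{x_i}-\sqrt{x_j}}{\sqrt{x_i}+\sqrt{x_j}}.$$
Then $\dot G=TG+G\Omega$ and $|G\Omega|\le|GT|$. Put $K=H_+-\Sigma\succeq\beta H$ and $Z=G(\Omega\xi-\xi\Omega)G$. Equation (6) becomes $\Delta_+=TK+KT+\alpha Z$. Substituting $U=T+W$ in the maximum gives
$$\mathsf B(H_+,\Delta_+)\le\mathsf B(K,\Delta_+)=\operatorname{tr}(TKT)+\alpha\operatorname{tr}(TZ)+\max_W\big(\alpha\operatorname{tr}(WZ)-\operatorname{tr}(WKW)\big).$$
Since $\operatorname{tr}(WZ)\le2|GW|\,|G\Omega\xi|$ and $\operatorname{tr}(WKW)\ge\beta|GW|^2$, the last maximum is at most $\alpha^2|G\Omega\xi|^2/\beta$. Moreover, $\mathbb EK=(\alpha+\beta)H$, $\mathbb EZ=0$, and $\mathbb E\xi^2=(d+1)I$. Hence
$$\mathbb E\,\mathsf B(H_+,\Delta_+)\le\varrho\,\mathsf B(H,\Delta).$$

Iteration yields $\mathbb E|\dot G_t|^2\le2\varrho^t|\dot G_0|^2$. Integrating along the segment from $H_0^{1/2}$ to $\widetilde H_0^{1/2}$ proves the stated inequality.

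Now compare the stationary solution with the trajectory started from $I$ at time $-t$. Since $\mathbb E\operatorname{tr}H_0<\infty$, the inequality exhibits $H_0^{1/2}$ as an $L^2$ limit of functions of $z_{-t},\dots,z_{-1}$. ∎

### B. Proof of Theorem II.2

Fix $\kappa<\kappa_0$ and the polynomial $F$ of Proposition II.4. Constants $C$ depend only on $\kappa$ and $F$, while constants $C_d$ may also depend on $d$. We always take $d$ large first and then $\alpha$ small. Let $R(H)=\|H\|+\|H^{-1}\|$.

**Step 1: moments.** Taking expectations in (6) gives $\mathbb EH_0=I$. Let $k=\lfloor\kappa d/2\rfloor$ and let $e$ be a unit vector.

The process $h_t=e^\top H_te$ satisfies $h_{t+1}=\gamma+(\alpha\zeta_t^2+\beta)h_t$ with independent standard Gaussian variables $\zeta_t$. For small $\alpha$,
$$\|\alpha\zeta^2+\beta\|_{L^k}=1-\gamma+(k-1)\alpha^2+O_d(\alpha^3)\le1-\gamma/2 .$$
Summing the series for $h_0$ gives $\|h_0\|_{L^k}\le2$.

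Next let $g_t=1/(e^\top H_t^{-1}e)$, which is the minimum of $p^\top H_tp$ over $\langle p,e\rangle=1$. This expression is superadditive in the matrix. Also $H_{t+1}=\gamma I+G_t(\beta I+\alpha z_tz_t^\top)G_t$. Hence $g_{t+1}\ge\gamma+\eta_tg_t$, where, by rotational invariance, the $\eta_t^{-1}$ are independent copies of $((\beta I+\alpha zz^\top)^{-1})_{11}$. Expanding in $\alpha$,
$$\mathbb E\eta^{-k}=1+k(\kappa d+d+k)\alpha^2+O_d(\alpha^3)\le1+3kd\alpha^2 .$$
With $n=\lceil1/(d\alpha^2)\rceil$, we have $g_0\ge\gamma\sum_{j=0}^{n-1}\eta_{-1}\cdots\eta_{-j}$. Jensen's inequality gives $\mathbb Eg_0^{-k}\le\kappa^{-k}\exp(3k)$.

The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on a $1/4$-net of the sphere. There is such a net with at most $9^d$ points. Therefore
$$\mathbb E\,R(H_0)^k\le C^k .\tag{7}$$
In particular, every fixed moment of $R(H_0)$ is bounded independently of $d$ and $\alpha$.

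**Step 2: the stationary spectrum.** For fixed $d$, (7) makes the laws of $H_0$ tight in the open positive definite cone as $\alpha\to0$. By stationarity and Taylor's formula, any limit law $\pi_d$ satisfies $\int\mathcal G_0\Phi\,d\pi_d=0$ for all $\Phi\in C_c^\infty$, where
$$\mathcal G_0\Phi=\kappa\,D\Phi[I-H]+\frac1{2d}\,\mathbb E\,D^2\Phi[G\xi G,G\xi G].$$

This operator is smooth and elliptic on the cone. Its diffusion does not explode, because $\operatorname{tr}H-\log\det H$ is proper and its image under $\mathcal G_0$ is bounded above. By Echeverría's theorem [17, Theorem 4.9.17], $\pi_d$ is a stationary law of the diffusion. By ellipticity there is at most one.

The second-order coefficient of $\mathcal G_0$ is the map $\mathsf a:M\mapsto HMH/d$, whose divergence is $(d+1)H/d$. For the density
$$p(H)\propto(\det H)^{-(d+1+\kappa d)}\exp(-\kappa d\operatorname{tr}H^{-1})$$
we have $\operatorname{div}\mathsf a+\mathsf a\nabla\log p=\kappa(I-H)$. So $p$ is reversible, and it is the density of $\pi_d$. Equivalently, $2\kappa d\,H^{-1}$ is standard Wishart with $(1+2\kappa)d+1$ degrees of freedom.

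As $d\to\infty$, the normalized spectrum of such a matrix converges in probability to the Marchenko–Pastur law, and its extreme eigenvalues converge to the edges [18]. Non-integer degrees of freedom make no difference, since rounding them changes the Bartlett factor by a diagonal matrix of norm $O_{\mathbb P}(\sqrt{\log d})$. After inversion, $\mu_H\to\mu_\kappa$, and the extreme eigenvalues of $H$ converge to the endpoints of $I_\kappa$.

Choose $\epsilon>0$ with $\mathcal T_{\mu_\kappa}F\ge2\epsilon F$ on $I_\kappa^2$. Let $\mathcal U$ be the open set of matrices $H$ such that $R(H)<3\max I_\kappa$ and $\mathcal T_{\mu_H}F>\epsilon F$ at all pairs of eigenvalues. The endpoints of $I_\kappa$ are reciprocal, and $\mathcal T_\mu F$ involves only finitely many moments of $\mu$. Hence $\pi_d(\mathcal U)\to1$, and
$$\lim_{d\to\infty}\limsup_{\alpha\to0}\mathbb P(H_0\notin\mathcal U)=0 .\tag{8}$$

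**Step 3: the generator for two trajectories.** Take $\widetilde H\ne H$ and set
$$\Delta=\widetilde H-H,\qquad S=\widetilde H^{1/2}-G,\qquad \bar G=G+S/2 .$$
If both matrices receive the same innovation, the increment of $(H,\Delta)$ is $\gamma(I-H,-\Delta)+\alpha(X,Y)$, with $X=G\xi G$ and $Y=S\xi\bar G+\bar G\xi S$. Define
$$\mathcal G\Phi=\kappa\,D\Phi[(I-H,-\Delta)]+\frac1{2d}\,\mathbb E\,D^2\Phi[(X,Y),(X,Y)].$$
Let $\dot{\mathcal G}$ be the same operator with $(\dot G,G)$ in place of $(S,\bar G)$. It corresponds to the tangent dynamics (6).

Put $R=R(H)+R(\widetilde H)$, and write $a\lesssim b$ for $|a|\le CR^Cb$. The Sylvester equations $\widetilde H^{1/2}S+SG=\Delta$ and $G(S-\dot G)+(S-\dot G)G=-S^2$ give
$$|S|,\ |\dot G|\lesssim|\Delta|,\qquad\|S\|\lesssim\|\Delta\|,\qquad|S-\dot G|\lesssim\|\Delta\|\,|\Delta| .$$

We apply these operators to $N$ from (2), to $|\Delta|^2$, and to
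$$y_a=d^{-1/2}\operatorname{tr}(\Delta H^a),\qquad0\le a\le\deg F .$$
All of them are trace polynomials, since $N$ is a linear combination of terms $\operatorname{tr}(\Delta H^a\Delta H^b)$.

Call $\Delta$, $S$ and $\dot G$ *marked* factors. The trace of a product with zero, one or two marked factors is $\lesssim d$, $\lesssim\sqrt d\,|\Delta|$ or $\lesssim|\Delta|^2$, respectively. Let $\Phi$ be one of the functions above, and let $j\in\{1,2\}$ be its degree in $\Delta$. Then $D\Phi[(X,Y)]=\operatorname{tr}(\xi M)$ with $|M|\lesssim|\Delta|^j$. Using (5), and replacing one factor at a time for the last estimate, we obtain
$$\mathbb E\big(D\Phi[(X,Y)]\big)^2\lesssim|\Delta|^{2j},\qquad\mathcal G\Phi\lesssim|\Delta|^j,\qquad(\mathcal G-\dot{\mathcal G})\Phi\lesssim\|\Delta\|\,|\Delta|^j .\tag{9}$$

We now compute $\dot{\mathcal G}$ on $\operatorname{tr}(\Delta\varphi(H)\Delta\psi(H))$, for monomials $\varphi$ and $\psi$. Each second-order term has the form $d^{-1}\mathbb E\operatorname{tr}(\xi M_1\xi M_2)$. The last term of (5) contributes $\lesssim|\Delta|^2/d$. For the product of traces there are two cases.

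*One marked factor lies in each $M_i$.* Each trace is then of the form $\operatorname{tr}(\Delta H^a)$ or $\operatorname{tr}(\dot GH^aG)=\frac12\operatorname{tr}(\Delta H^a)$. These terms add up to a fixed quadratic form $Q(y)$.

*Both marked factors lie in the same $M_i$.* The other matrix is then a power of $H$, located in the slot of $\varphi$ or in that of $\psi$. In the slot of $\varphi$, either both copies of $\xi$ come from $\varphi(H)$, or one does (in two ways), or neither does. These three possibilities contribute, in that order,
$$\frac1d\sum_{i,j,l}\psi(x_i)\,x_l\Big(\Delta_{ij}^2\,x_j\,\varphi[x_j,x_j,x_l]+2\Delta_{ij}\dot G_{ij}\sqrt{x_j}\,\varphi[x_j,x_l]+\dot G_{ij}^2\,\varphi(x_l)\Big).$$
This is (3). The slot of $\psi$ gives its mirror image.

Adding the first-order terms, we find
$$\dot{\mathcal G}N-\sum_{i,j}\mathcal T_{\mu_H}F(x_i,x_j)\Delta_{ij}^2-Q(y)\lesssim|\Delta|^2/d .\tag{10}$$

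For $y_a$, every product of traces has the form $\operatorname{tr}(H^{a-b})\operatorname{tr}(\Delta H^b)$ with $b<a$. So there are coefficients $c_{ab}(H)\lesssim1$ such that
$$\dot{\mathcal G}y_a+(a+1)\kappa y_a-\sum_{b<a}c_{ab}y_b\lesssim|\Delta|/d .\tag{11}$$

For $|\Delta|^2$, all the terms produced by (5) are nonnegative. Keeping one of them,
$$\dot{\mathcal G}|\Delta|^2\ge-2\kappa|\Delta|^2+\tfrac2d\operatorname{tr}(H)\,|\dot G|^2\ge(2\epsilon_0-2\kappa)|\Delta|^2\quad\text{for }H\in\mathcal U,\tag{12}$$
where $\epsilon_0>0$ depends only on $\kappa$.

**Step 4: a Lyapunov function.** To compensate for $Q(y)$, set
$$V=\log N-|\Delta|^{-2}\sum_ac_ay_a^2,$$
with positive constants $c_a$. We have $N\ge|\Delta|^2/C$ and $y_a\lesssim|\Delta|$. By (9), $\mathcal GV\lesssim1$, and the second-derivative terms in the chain rule for $\mathcal GV$ are $\lesssim1/d$.

For $H\in\mathcal U$, estimates (9)–(12) bound $\mathcal GV$ from below, up to an error $\lesssim\|\Delta\|+1/d$, by
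$$\epsilon+|\Delta|^{-2}\Big(-C'|y|^2+\sum_ac_a\Big(\epsilon_0y_a^2-C'\sum_{b<a}y_b^2\Big)\Big).$$
Here $C'$ depends neither on $d$ nor on the $c_a$. Choose the $c_a$ successively, starting from the largest index, so that the outer bracket is nonnegative. Then, for all $H\neq\widetilde H$,
$$\mathcal GV\ge\epsilon-CR^C\big(\|\Delta\|+d^{-1}+\mathbf 1_{H\notin\mathcal U}\big).\tag{13}$$

**Step 5: return to discrete time.** Let $V_+$ be the value of $V$ after one step. We claim that
$$\mathbb E[V_+-V]\ge d\alpha^2\,\mathcal GV-C_d\alpha^3R^C .\tag{14}$$

Rescaling $\Delta$ changes $V$ by a constant, so we may work with $(H,\Delta/|\Delta|)$, holding the denominator fixed. The increment of this pair has norm at most $C_d\alpha R^C(1+|z|^2)$. On the event that this bound is at most $1/2$, Taylor's formula applies with third derivatives bounded by $C_dR^C$. The complementary event has probability at most $C_d\alpha^6R^C$. By the Cauchy–Schwarz inequality, it remains to show that $\mathbb E(V_+-V)_-^2\le C_dR^C$.

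We have
$$V_+-V\ge2\log|q(z)|-C_dR^C(1+|z|)^C,\qquad q(z)=\operatorname{tr}(\Delta_+\Delta)/|\Delta|^2 .$$
The polynomial $q$ has degree at most two and mean $1-\gamma\ge1/2$. For such polynomials, the Carbery–Wright inequality [19] states that $\mathbb P(|q|\le\delta\|q\|_{L^2})\le C\sqrt\delta$. This gives the required bound and proves (14). It also shows that $\Delta_+\ne0$ almost surely.

**Step 6: conclusion.** Draw $H_0$ and $\widetilde H_0$ independently from the stationary law, and drive both with the same innovations. Then $\mathbb EV_0>-\infty$. Indeed, by the recursion for $h_t$ in Step 1, $(\Delta_0)_{11}$ is conditionally a quadratic polynomial in a Gaussian variable, with leading coefficient of size at least $\alpha\gamma$.

Each trajectory is stationary, and $\|\Delta\|\le R$. For large $d$ and small $\alpha$, (7), (8), (13), (14) and the Cauchy–Schwarz inequality therefore give
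$$\mathbb EV_{t+1}-\mathbb EV_t\ge d\alpha^2\Big(\frac\epsilon2-C\big(\mathbb E\|\Delta_t\|\big)^{1/2}\Big).$$
By (7), $\mathbb EV_t$ is bounded above. Hence $\limsup_t\mathbb E\|\Delta_t\|\ge(\epsilon/2C)^2$.

Let $\mathcal E_t$ be the irreducible error when $\Psi$ may use only the last $t$ innovations. By martingale convergence, $\mathcal E_t\downarrow\mathcal E$. The matrices $H_t$ and $\widetilde H_t$ have the same joint law with $z_0,\dots,z_{t-1}$, so the triangle inequality gives $\mathbb E\|\Delta_t\|\le2\mathcal E_t$. This proves (i).

Steps 4 and 5 apply equally to the tangent dynamics (6), with $R=R(H)$ and without the term $\|\Delta\|$ in (13). Starting from any fixed $\Delta_0\neq0$, we get $\mathbb EV_t\ge\mathbb EV_0+td\alpha^2\epsilon/2$. Since $V\le2\log|\Delta|+C\log R$, this proves (ii). The limit there exists by subadditivity. ∎

### C. Proof of Proposition II.4

No time variable appears in this appendix. We write $x=s^2$, $y=t^2$, $v=u^2$, and
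$$w=s^2+t^2,\qquad\sigma=s+t,\qquad m=\frac w\sigma,\qquad\theta=\frac{s-t}\sigma,\qquad\nu(du)=\frac4\pi\,du\ \text{ on }(0,\infty).$$
All weights are symmetric in $(s,t)$. The symbol $\sum$ denotes the sum of an expression and its mirror image under $s\leftrightarrow t$.

**Step 1: the limiting operator.** By (4),
$$\sqrt{2/\kappa}\;v\,\mu_\kappa(dv)=\Big(1-\frac{\kappa(v-1)^2}{2v}\Big)_+^{1/2}\nu(du),\tag{15}$$
and this measure increases to $\nu$ as $\kappa\downarrow0$. We therefore study, for $f=w^2F$,
$$\mathcal Af=w^2\sum\int\mathcal JF(x,y,v)\,\nu(du).$$
This operator lowers the degree of homogeneity in $(s,t)$ by one.

Put $a=t/(u^2-t^2)$ and $b=\theta s/(s^2+u^2)$. By Leibniz's rule, $\mathcal JF=(\ell^2F^x)[y,y,v]$ with $\ell(v)=(v+st)/\sigma$. Since $w\ell(v)/(x+v)=t+(v-y)b$, we obtain $\mathcal A=\mathcal L+\mathcal C+\mathcal B$, where
$$\mathcal Lf=\sum\int y\,f^x[y,y,v]\,d\nu,\qquad\mathcal Cf=\sum\int2t\,(bf^x)[y,v]\,d\nu,\qquad\mathcal Bf=\sum\int b^2f^x(v)\,d\nu .$$

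If $F\ge0$ vanishes at a point with $s,t>0$, then at that point
$$\mathcal JF=\frac{(v+st)^2}{\sigma^2(v-y)^2}\,F(x,v)\ge0 .\tag{16}$$
We call this the *maximum principle*. It applies to both $\mathcal A$ and $\mathcal T_\mu$.

From now on, $f$ is regarded as a function of $(s,t)$. For a function $g(t)$ of one variable, let $\mathcal Lg=\int y\,g[y,y,v]\,d\nu$, with the differences taken in the variable $y$. On the axes we use the operator
$$\mathcal A^\partial f(t)=\mathcal L[f(0,\cdot)](t)+\int f(u,t)\,\nu_t(du),\qquad\nu_t(du)=\frac{t^2\,\nu(du)}{(t^2+u^2)^2}.$$
It also satisfies the maximum principle. Elementary integration gives
$$\int d\nu_t=\frac1t,\qquad\int m(u,t)\,\nu_t(du)=1,\qquad\int w(u,t)\,\nu_t(du)=2t .\tag{17}$$

The operator $\mathcal A^\partial$ arises as follows. Let $f$ be smooth on $[0,\infty)^2$, with compact support that avoids the origin. Write $\hat s=\sqrt{s^2+\varepsilon^2}$ and $f_\varepsilon(s,t)=f(\hat s,\hat t)$. Then, as $(s,t,\varepsilon)\to(0,t_0,0)$ with $t_0>0$,
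$$\mathcal Af_\varepsilon(s,t)=\mathcal A^\partial f(t_0)-\frac2\pi\,\vartheta\,\partial_sf(0,t_0)+o(1),\qquad\vartheta=\frac{s^2}{\hat s}\int_0^\infty\frac{du}{(\hat u+\hat s)^2}\in[0,1].\tag{18}$$
To see this, note that the part of $\mathcal Lf_\varepsilon$ that acts on $s$ equals
$$\int\frac{s^2}{(\hat u+\hat s)^2}\Big(f(\cdot,\hat t)\{\hat s,\hat s,\hat u\}-\frac{\partial_sf(\hat s,\hat t)}{2\hat s}\Big)\nu(du),\tag{19}$$
where braces denote divided differences in the variable $s$. That difference is bounded, so it contributes $O(s)$. The part of $\mathcal L$ that acts on $t$ converges by dominated convergence. Next, $\mathcal Cf_\varepsilon=O(s\log(1/s))$. Finally,
$$\mathcal Bf_\varepsilon=\theta^2\int f_\varepsilon(u,t)\,\nu_t(du)+\theta^2\int f_\varepsilon(s,u)\,\nu_s(du),$$
and the second term tends to zero.

The same argument, with $\varepsilon=0$ and hence $\vartheta=1$, applies to $f=m\sigma^\eta$ for $0<\eta<1$. In that case the last term is $O(s^\eta)$.

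**Step 2: a sum of squares.** For $g_p(t)=t^2/(t^2+p^2)$, direct integration gives
$$\mathcal Lg_p=-\frac{2pt^2}{(t^2+p^2)^2}=\partial_pg_p .$$
We also have
$$m=\frac2\pi\int_0^\infty\big(g_p(s)+g_p(t)-2g_p(s)g_p(t)\big)\,dp .$$
For $s,t>0$, the integrand vanishes at $p=0$ and at $p=\infty$. Hence $\mathcal Lm=0$. Clearly $\mathcal L1=\mathcal Lw=\mathcal Cw=0$. Moreover $\mathcal Cm=0$, because its summand
$$-\frac{2\theta st}\sigma\int\frac{\nu(du)}{(u+s)(u+t)}$$
is antisymmetric in $(s,t)$. By (17),
$$\frac{\sigma\mathcal Am}m=\frac{\sigma\mathcal Aw}w=\frac{4\theta^2}{1+\theta^2}=:\Theta .\tag{20}$$

Let $P=p_0+p_1m+p_2w$, with nonnegative coefficients that are not all zero. Put $\rho=m/P$ and $f=m^2/P$. Fix a base point $(s,t)$, and let primes denote values at $(s,u)$.

With $\rho$ frozen at its base value, $f-2\rho m+\rho^2P$ has the same image under $\mathcal L$ as $f$, and it takes the value $P'(\rho'-\rho)^2$ at $(s,u)$. Likewise, $f-\rho m$ has the same image under $\mathcal C$ as $f$, and it takes the value $P'\rho'(\rho'-\rho)$. The three parts of $\mathcal A$ therefore combine into a square:
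$$\mathcal Af=\sum\int P'\big(a(\rho'-\rho)+b\rho'\big)^2\,d\nu .$$

Let $j=u/((u+s)(u+t))$. The identity $(a+b)m'=(a+j)m$ turns this into
$$\frac{\mathcal Af}f=\Gamma(p;s,t):=\sum\int\frac{E^2}{PP'}\,d\nu,\qquad E=p_0\,j+p_1\frac{\theta s}{s+u}+p_2\,(jw-t).\tag{21}$$
We use (21) to define $\Gamma$ on the closed segment $s+t=1$, endpoints included. By Fatou's lemma it is lower semicontinuous in $(p,s,t)$. It is strictly positive when $p_2>0$, because $E\to-p_2t$ as $u\to\infty$, and $s$ and $t$ are not both zero.

**Step 3: the inequality on the axes.** Fix $\delta=1/100$ and
$$f_*=\frac{m^2}{\delta+(1+\delta^2)m+\delta w},\qquad\text{so that}\qquad f_*(0,t)=\frac1{1-\delta^2}\Big(\frac t{1+\delta t}-\frac{\delta t}{t+\delta}\Big).$$
From $t/(1+t)=\frac2\pi\int_0^\infty g_p(t)(1+p^2)^{-1}dp$ we get
$$-\mathcal L\Big[\frac t{1+t}\Big]=\phi(t):=\frac2\pi\,\frac{2t^2\log t-t^2+1}{(t^2-1)^2}.$$
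This function satisfies $\phi(t)+\phi(1/t)=2/\pi$ and
$$0<\phi(t)\le\frac3\pi\,\frac1{1+2t}.\tag{22}$$
Indeed, the upper bound is equivalent to
$$\frac{(t^2-1)(3t^2+4t-1)}{2t^2(1+2t)}-2\log t\ge0 .$$
The left side vanishes at $t=1$, and its derivative is $(t-1)^3(t+1)(3t+1)/\big(t^3(1+2t)^2\big)$.

By scaling, (17), and the Cauchy–Schwarz inequality,
$$\mathcal A^\partial f_*(t)\ge\frac1{\delta/t+1+\delta^2+2\delta t}-\frac{\phi(\delta t)-\phi(t/\delta)}{1-\delta^2}.$$
The last numerator is invariant under $t\mapsto1/t$. With $\bar t=\max(t,1/t)$, inequality (22) therefore gives
$$\mathcal A^\partial f_*(t)\ge\frac1{1+2\delta\bar t}\Big(\frac1{1+3\delta}-\frac3{\pi(1-\delta^2)}\Big)>0 .\tag{23}$$
That numerator is also $O(\bar t^{-2}\log\bar t)$ as $\bar t\to\infty$. Consequently,
$$\liminf\ \frac{t\,\mathcal A^\partial f_*(t)}{f_*(0,t)}\ge\frac12\qquad\text{both as }t\to0\text{ and as }t\to\infty .\tag{24}$$

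**Step 4: a comparison function.** To cut off $f_*$, we use $k=m\sigma^\eta=m^{1-\eta}w^\eta$.

By (19), $\mathcal L[t]=-2/\pi$. By (17) and Hölder's inequality, the constant $t\,\mathcal A^\partial k/k$ is at most $\mathcal L[t^{1+\eta}](1)+2^\eta$. This tends to $1-2/\pi$ as $\eta\to0$. Fix $\eta\in(0,1)$ such that
$$t\,\mathcal A^\partial k/k<1/2 .\tag{25}$$

The function $k$ is concave and homogeneous of degree one in $(m,w)$. So the maximum principle and (20) give $\sigma\mathcal Ak/k\le\Theta$. By (18), $\mathcal Ak/k$ extends continuously to the endpoints of the segment $s+t=1$, where it is less than $1/2+2/\pi$.

We claim that on the closed segment
$$\Gamma\big((1,0,0);\cdot\big)>\mathcal Ak/k\qquad\text{and}\qquad\Gamma\big((0,0,1);\cdot\big)>\mathcal Ak/k .\tag{26}$$

For the first inequality, use $(u+s)(u+t)=(u+\frac12)^2-\theta^2/4$ to obtain
$$\int_0^\infty j^2\,du\ge\int_0^\infty\Big(\frac{u^2}{(u+\frac12)^4}+\frac{\theta^2u^2}{2(u+\frac12)^6}\Big)du=\frac23+\frac{2\theta^2}{15}\ge\frac25\,\Theta .$$
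The last step is equivalent to $(1-\theta^2)(5-\theta^2)\ge0$. Thus $\Gamma=\frac8\pi\int j^2du$ is positive and at least $\frac{16}{5\pi}\Theta$. Hence it exceeds $\Theta$.

For the second inequality, consider first an interior point. The function $m^2/w$ lies above its tangent plane in the variables $(m,w)$, strictly so wherever $\sigma$ differs from its base value. By (16) and (20), $\Gamma>\Theta$. At the endpoint $(0,1)$, one summand of (21) already equals
$$\int(1+u)^{-2}\,d\nu=\frac4\pi>\frac12+\frac2\pi .$$
This proves (26).

By scaling, $\sigma\mathcal Af_*/f_*=\Gamma(p;s/\sigma,t/\sigma)$, with $p$ proportional to $(\delta,(1+\delta^2)\sigma,\delta\sigma^2)$. After normalization, $p$ tends to $(1,0,0)$ as $\sigma\to0$ and to $(0,0,1)$ as $\sigma\to\infty$. Lower semicontinuity and (26) then show that $\mathcal Af_*/f_*>\mathcal Ak/k$ when $\sigma$ lies outside some compact subinterval of $(0,\infty)$. Inside that interval, $\mathcal Af_*$ is bounded away from zero and $\mathcal Ak$ is bounded. By (23)–(25), the same statements hold for $\mathcal A^\partial$.

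Hence there is $r_0\in(0,1/5)$ such that
$$\mathcal A(f_*-rk)>0\ \text{ off the axes},\qquad\mathcal A^\partial(f_*-rk)>0\ \text{ on the axes},\tag{27}$$
at every point where $0\le r\le\min(2r_0,f_*/k)$.

**Step 5: a weight with compact support.** Let $\omega$ be smooth, positive on $(r_0,2r_0)$, and zero elsewhere. Define
$$f=\int(f_*-rk)_+\,\omega(r)\,dr .$$
The ratio
$$k/f_*=\sigma^\eta\big(\delta/m+1+\delta^2+\delta\sigma\big)$$
tends to infinity as $\sigma\to0$ and as $\sigma\to\infty$. So $f$ is smooth and supported in the compact set $\mathcal K=\{k/f_*\le1/r_0\}$, which avoids the origin.

We claim that, on $\mathcal K$, $\mathcal Af>0$ off the axes and $\mathcal A^\partial f>0$ on them.

At a point where $f>0$, let $r_*$ be the value of $f_*/k$. The function $\int_{r<r_*}(f_*-rk)\,\omega(r)\,dr$ touches $f$ from below at that point. The claim follows from (27) and the maximum principle.

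At a point of $\mathcal K$ where $f=0$ and $s\le t$, it suffices to show that $f(s,1)>0$. Since $m(s,1)\ge1/2$,
$$(k/f_*)(s,1)\le(s+1)^\eta\big(1+\delta^2+\delta(s+3)\big).$$
If $t>3$, this is less than $(k/f_*)(s,t)\le1/r_0$. If $t\le3$, it is less than $5<1/r_0$. The claim is proved. The same bound shows that $f(1,1)>0$.

On the axis $s=0$ we have $t\,\partial_sf_*\le-f_*$ and $t\,\partial_sk=-(1-\eta)k$. It follows that $\partial_sf(0,t)\le0$.

Now take a convergent sequence of points in $\operatorname{supp}f_\varepsilon$, with $\varepsilon\to0$. Its limit lies in $\mathcal K$. Along the sequence, $\liminf\mathcal Af_\varepsilon>0$. This follows from dominated convergence if the limit is off the axes, and from (18) otherwise. We may therefore fix $\varepsilon>0$ such that $\mathcal Af_\varepsilon$ is bounded away from zero on $\operatorname{supp}f_\varepsilon$, this support avoids the origin, and $f_\varepsilon(1,1)>0$.

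**Step 6: positive $\kappa$.** The function $F_0=f_\varepsilon/w^2$ is smooth in $(x,y)\in[0,\infty)^2$, and $|\mathcal JF_0|\le C/(1+v)$ uniformly on its support. By (15),
$$\sqrt{2/\kappa}\;w^2\,\mathcal T_{\mu_\kappa}F_0\longrightarrow\mathcal Af_\varepsilon\qquad\text{uniformly on }\operatorname{supp}F_0\text{ as }\kappa\to0 .$$
So there is $\kappa_0\in(0,1)$ such that $\mathcal T_{\mu_\kappa}F_0>0$ on $\operatorname{supp}F_0$ for all $\kappa<\kappa_0$. Fix such a $\kappa$ and write $\mathcal T=\mathcal T_{\mu_\kappa}$.

Choose a closed interval $J$ around $1$, inside the interior of $I_\kappa$, with $F_0>0$ on $J^2$. By (16), $\mathcal TF_0\ge0$ on $I_\kappa^2$, and the inequality is strict if $x\in J$ or $y\in J$.

Let $F_1(x,y)=\chi(x)+\chi(y)$, where $\chi\ge0$ is a nonzero smooth function supported in $J$. By (16), $\mathcal TF_1>0$ when $x,y\notin J$, and so wherever $\mathcal TF_0=0$. By compactness, there are $c_1,c_2>0$ such that
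$$\mathcal T(F_0+c_1F_1+2c_2)>0\quad\text{on }I_\kappa^2 .$$

Finally, approximate $(F_0+c_1F_1+c_2)^{1/2}$ in $C^2(I_\kappa^2)$ by a symmetric polynomial $q$. The operator $\mathcal T$ is continuous from $C^2(I_\kappa^2)$ to $C^0(I_\kappa^2)$. Hence $F=q^2+c_2$ has the required properties. ∎
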